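# Synthesis from LTL Specifications with Mean Response Time Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LTL synthesis for a server whose clients may have unboundedly many pending requests. The objectives are multi-dimensional mean-payoff conditions that charge every pending request at every step. They include bounds on the mean response time. We show that realizability is decidable, for exact thresholds and arbitrary strategies. It is 2ExpTime-complete if a grant serves all the pending requests of a client. It is Ackermann-complete if a grant serves one request and superfluous grants are lost. In the second case, it is undecidable whether the optimal mean response time of three clients is finite, and realizability under finite memory is undecidable for two clients and two dimensions. Finite memory nevertheless suffices to come within any $\epsilon>0$ of a realizable threshold.

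The upper bounds follow from a theorem on infinite, finitely branching game graphs. Suppose that the weights are bounded from above and that, for each $h$, the edges whose weight has norm at most $h$ form a finite computable set. Then multi-dimensional mean-payoff parity games reduce to finitely many reachability games with finite targets. As further consequences, mean-payoff parity games on pushdown graphs become decidable when the objective also bounds the mean stack height, and one-dimensional lower-bounded average-energy games are ExpSpace-complete.

## 1 Introduction

Quantitative synthesis asks for a reactive system that is correct and also performs well [2]. Bohy, Bruyère, Filiot and Raskin [3] posed this question for an LTL formula with weights on its signals: every execution must satisfy the formula and reach a given mean-payoff. They proved that, in one dimension, this $\mathsf{LTL_{MP}}$ realizability problem has the same complexity as plain LTL realizability.

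The first quantitative property that they mention is the mean delay between a request and its grant. This delay is not a mean of weights on signals, because the time lost in one step is the number of pending requests, which is unbounded. Their specifications use waiting signals as a substitute. The two measures can be very far apart.

**Example 1.** In the running example of [3], a server grants at most one of two clients at each step. It pays 1 when client 1 waits and 2 when client 2 waits. Suppose that both clients request at every step, and that a grant serves all the pending requests of its client. The controllers synthesized in [3] grant client 1 once every $K$ steps and client 2 at all other steps. Their mean cost is $1+1/K$, so it improves as $K$ grows.

The $2K$ requests of one period, however, wait $K(K-1)/2+1$ steps in total. The mean response time is therefore about $K/4$. It is about $5000$ for the best controller reported for this example in [3], and $1/2$ for plain alternation.

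To bound the mean response time itself, one must solve a mean-payoff parity game on an infinite graph. Such games are undecidable even on pushdown graphs with one bounded weight [10]. We show that unbounded costs can be an advantage. If the cost tends to infinity with the configuration, the infinite part of the graph matters only through reachability.

**Contributions.** In Section 2 we define the $\mathsf{LTL_{RT}}$ realizability problem. It extends multi-dimensional $\mathsf{LTL_{MP}}$ with queues of pending requests. Each queue must be charged in at least one dimension, and all dimensions are averaged over the same clock.

In Section 3 we prove the main theorem. Call a finitely branching game *coercive* if its weights are bounded from above and each weight vector labels finitely many edges. Effectively given coercive mean-payoff parity games, in any dimension, reduce to reachability games with finite targets (Theorem 1). The main difficulty comes from the multiple dimensions. A long cycle is very costly in some dimension, but it may still be needed for a small gain in another. We combine Carathéodory's theorem with a separation of scales to show that a computable finite set of edges suffices to balance the weights. All other edges can be used with frequency zero.

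In Section 4 we determine the complexity of $\mathsf{LTL_{RT}}$ realizability (Theorem 2). It is 2ExpTime-complete when a grant serves all the pending requests of a client. It is Ackermann-complete when a grant serves one request and superfluous grants are lost.

In Section 5 we show that a finite optimal mean response time is rational, attained and computable, and that Moore machines approach every realizable threshold (Theorem 3). When a grant serves one request, finiteness of the optimum and exact realizability under finite memory are both undecidable (Theorem 4). The algorithms of [3] decide the finite-memory problem through energy games, so that approach cannot give an exact procedure here.

In Section 6 we apply Theorem 1 to pushdown games with a bound on the mean stack height. We also close the gap between ExpSpace and 2ExpTime left in [5] for one-dimensional lower-bounded average-energy games.

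**Related works.** The closest technique is that of Bouyer, Hofman, Markey, Randour and Zimmermann [5], for one counter, one dimension and no parity condition. They find short good cycles among the low configurations and connect them by reachability strategies. We take this plan from them. Theorem 1 carries it out for all coercive graphs, with parity and with any number of dimensions. Coercive costs are also classical in Markov decision processes, under the name *near-monotone* [4].

Horn, Thomas, Wallmeier and Zimmermann [14] compute optimal strategies in request-response games, with one penalty based on the oldest open request of each client. Zimmermann [26] takes all open requests into account in poset games. Chatterjee, Henzinger and Otop [8] compute the average time from a request to the next grant, on graphs, Markov chains and games. In these works one response can answer many requests. Michaliszyn and Otop [18] use average stack costs to handle one client whose requests are served one by one, in a one-player setting. We know of no earlier synthesis algorithm for several such queues. Energy objectives on infinite graphs are studied in [1, 20].

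For finite games we rely on [7, 9, 11, 15, 25]. Our lower bounds use lossy counter machines [22, 24], the simulation of zero tests by branching (see [16]), and a budget counter in the style of Mayr [17].

## 2 Problem statement

### 2.1 Preliminaries

We write $\|x\|$ for the maximum norm of a vector, $|x|$ for the sum of the entries of a nonnegative vector, $\mathbf 1$ for the all-ones vector and $e_j$ for a unit vector. Inequalities and lower bounds on vectors are understood coordinatewise.

Let $P=I\uplus O$ be a finite set of input and output signals. At step $n$, Player $O$ (the server) chooses $o_n\subseteq O$, and then Player $I$ (the clients) chooses $i_n\subseteq I$. The *outcome* is the word $\sigma_0\sigma_1\cdots$ with $\sigma_n=o_n\cup i_n$. A strategy maps histories to moves. It is *finite-memory* if a Moore machine implements it.

Deciding whether Player $O$ can force all outcomes to satisfy an LTL formula $\phi$ is 2ExpTime-complete [19]. A formula of size $n$ translates into a deterministic parity automaton with $2^{2^{O(n\log n)}}$ states and $2^{O(n)}$ priorities (see [3]).

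As in [3], a function on the literals of $P$ is extended to letters by summing over the literals that hold. Numbers are written in binary, and rational weights are rescaled to integers.

### 2.2 Synthesis with response time objectives

**Backlogs.** There are $k$ clients. Two functions $\mathsf{arr}$ and $\mathsf{srv}$, from literals to $\mathbb N^k$, give the numbers of requests and of grants in a letter. The *backlog* $b_n\in\mathbb N^k$ starts at $b_0=0$ and follows one of two disciplines.

- *Batch service:* $b_{n+1}(j)=0$ if $\mathsf{srv}(\sigma_n)(j)>0$, and $b_{n+1}(j)=b_n(j)+\mathsf{arr}(\sigma_n)(j)$ otherwise.
- *Individual service:* $b_{n+1}=\max(0,\ b_n+\mathsf{arr}(\sigma_n)-\mathsf{srv}(\sigma_n))$. A grant that finds no request is *lost*.

Both updates are monotone in $b_n$.

**$\mathsf{LTL_{RT}}$ realizability.** An objective of dimension $m\ge1$ consists of:

- a weight function $w$ from literals to $\mathbb Z^m$;
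- a matrix $M\in\mathbb N^{m\times k}$ with no zero column;
- a propositional formula, the *clock*. The letters that satisfy it are *ticks*, and we require $w(\sigma)\le 0$ for all other letters.

Let $\mathsf{EL}(n)=\sum_{t<n}(w(\sigma_t)-Mb_t)$, and let $T(n)$ be the number of ticks among the first $n$ letters. A word meets the objective if
$$\text{for every }\epsilon>0,\text{ the sequence }\mathsf{EL}(n)+\epsilon\,T(n)\mathbf 1\text{ is bounded from below.}\tag{$*$}$$
When every letter is a tick, this means $\liminf_n \mathsf{EL}(n)/n\ge0$ in every dimension.

The *$\mathsf{LTL_{RT}}$ realizability problem* asks whether Player $O$ has a strategy whose outcomes all satisfy $\phi$ and $(*)$.

**Mean response time.** Let $R(n)=\sum_{t<n}|\mathsf{arr}(\sigma_t)|$ be the number of requests so far. Let $C(n)=\sum_{t<n}|b_t|$ be the total time that they have waited so far. If there are infinitely many requests, we put $\mathsf{MRT}=\limsup_n C(n)/R(n)$. Otherwise $\mathsf{MRT}$ is $0$ if all requests are served and $\infty$ if not. Waiting is thus counted as it accrues.

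Take $m=1$, $M=(1,\dots,1)$ and $w=\nu|\mathsf{arr}|$, and let the ticks be the letters that contain a request. Since $T$ and $R$ are within a constant factor of each other, $(*)$ says exactly that $\mathsf{MRT}\le\nu$. The *optimal value* $\nu_\phi$ is the infimum of the rationals $\nu\ge0$ for which this objective is realizable together with $\phi$. It is $\infty$ if there is no such $\nu$.

**Example 2.** Let every letter be a tick and let $M$ be the identity.

- A constant weight $w=(\nu_1,\dots,\nu_k)$ bounds the mean queue length of each client separately.
- The weights $w(\sigma)(j)=\nu_j\,\mathsf{arr}(\sigma)(j)$ say that client $j$ waits at most $\nu_j$ steps per request, up to $o(n)$ steps in total. If its requests have positive lower density, this is exactly a bound on its own mean response time.
- Adding zero rows to $M$ adds ordinary mean-payoff objectives, for instance on power consumption.

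## 3 Coercive mean-payoff parity games

### 3.1 Game graphs

A *game* $G$ has a countable set of states and an initial state $s_0$. Each state has a finite nonempty set of *actions*. Each action has its own finite nonempty set of edges leaving that state. In every round, Player 1 picks an action and Player 2 picks one of its edges. Turn-based games are a special case.

An edge $e$ has a priority in $\{0,\dots,d\}$, a weight $w(e)\in\mathbb Z^m$ and a bit $\kappa(e)$. It is a *tick* if $\kappa(e)=1$. We always assume that an integer $W\geq1$ is given with
$$w(e)\le W\kappa(e)\mathbf 1\quad\text{for all edges } e.$$
Along a play, $\mathsf{EL}$ sums the weights and $T$ counts the ticks. A play is *winning* if it satisfies $(*)$ and the least priority seen infinitely often is even. Player 1 *wins* $G$ if he has a strategy under which all plays are winning.

The game is *coercive* if, for every $h$, finitely many edges have $\|w(e)\|\le h$. We write $N(h)\ge1$ for a nondecreasing upper bound on their number. The game is *effectively coercive* if these edges can be listed from $h$, and the actions and edges of each state can be computed.

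The *summary* of a finite path consists of its last state and its least priority. For an empty path we use the priority $d$. A finite set $X$ of summaries is *enforceable from $s$* if Player 1 can force every play from $s$ to have a prefix, possibly empty, with summary in $X$. This is a reachability game with a finite target, on the product of $G$ with $\{0,\dots,d\}$. By König's lemma, an enforcing strategy can be given as a finite tree.

**Theorem 1.** *Let $G$ be an effectively coercive game. One can compute a finite list of enforceability questions, and decide from their answers whether Player 1 wins $G$.*

*If he wins then, for every rational $\epsilon>0$, one can construct from these answers a finite-memory strategy that visits finitely many states, ensures the parity condition, and keeps $\mathsf{EL}+\epsilon T\mathbf 1$ bounded from below.*

Neither coercivity nor the enforceability questions can be dispensed with. Pushdown games have decidable reachability, but their mean-payoff problem is undecidable [10]. Multi-dimensional lower-bounded average-energy games can be presented as coercive games, and they are undecidable [5].

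We first treat finite games, then bound the cycles that matter in a coercive game, and finally give the reduction.

### 3.2 Cycles and finite games

**Lemma 1.** *If Player 1 does not win a finite game, then Player 2 has a memoryless strategy under which no play is winning.*

*Proof.* Kopczyński [15] proves this whenever the objective of Player 1 is prefix-independent and closed under interleaving two infinite sequences. The parity condition has both properties. So does $(*)$, because a prefix sum of an interleaving is the sum of a prefix sum of each sequence. ∎

A *nonnegative family* is a finite nonempty set of simple cycles, each containing a tick, whose weights have a combination with positive integer coefficients that is $\geq0$.

**Lemma 2.** *Let $F$ be a finite strongly connected set of edges whose least priority is even. If $F$ contains a nonnegative family, then from every state of $F$ there is a winning play inside $F$.*

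*Proof.* Let the family have cycles $\gamma_i$ and coefficients $\alpha_i$. In phase $n$, follow each $\gamma_i$ exactly $n\alpha_i$ times and then take an edge of least priority, using fixed connecting paths. A complete phase loses at most a constant in each dimension. Hence $\mathsf{EL}\ge-O(n)\mathbf 1$ throughout phase $n$, while $T=\Omega(n^2)$. ∎

For an integer $D\ge1$, put $\Delta(D)=(m+1)!\,D^m$.

**Lemma 3.** *Let $z_1,\dots,z_r\in\mathbb Z^m$ have norm at most $D$. If some convex combination of them exceeds $-1/\Delta(D)$ in every coordinate, then some rational convex combination is $\ge0$.*

*Proof.* Minimize $t$ subject to $\sum_i\alpha_iz_i+t\mathbf 1-y=0$, $\sum_i\alpha_i=1$ and $\alpha,y,t\ge0$. There is a basic optimal solution. Its basis is an integer matrix with $m$ rows bounded by $D$ and one row bounded by 1, so its determinant has absolute value at most $\Delta(D)$. By Cramer's rule, the optimum is either $0$ or at least $1/\Delta(D)$. The hypothesis excludes the second case. ∎

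**Lemma 4.** *Let a play have infinitely many ticks, visit some state infinitely often, and keep $\mathsf{EL}+\epsilon T\mathbf 1$ bounded from below, where $\epsilon>0$. Then the edges of any suffix contain a nonempty list of simple cycles, each with a tick, whose weights $z_i$ and lengths $\ell_i$ satisfy $\sum_i z_i\ge-2\epsilon\sum_i\ell_i\,\mathbf 1$.*

*Proof.* Fix a visit to the recurrent state in the suffix. The closed walk from there to a much later visit has $t$ ticks, with $t$ as large as we wish. Its weight is at least $-(\epsilon t+O(1))\mathbf 1\ge-2\epsilon t\mathbf 1$. Decompose it into simple cycles, and discard those without a tick, whose weights are $\le0$. The remaining cycles have total length at least $t$. ∎

In an *energy parity game*, Player 1 must satisfy the parity condition and keep the sum of the weights nonnegative in each dimension, starting from an initial credit of his choice. We use two facts about finite games of this kind.

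- Either Player 1 wins with a computable finite-memory strategy, or Player 2 has a memoryless strategy that wins against every credit [9].
- With $V$ vertices, integer weights of norm at most $U$, dimension $m$ and $d$ priorities, the winner can be found in time $(VU)^{O((m+d)^3\log(m+d))}$ [11].

The next lemma adapts a reduction from [7].

**Lemma 5.** *Let $G$ be a finite game with $n$ edges and weights of norm at most $U\geq 1$. Let $\epsilon$ be rational with $0<\epsilon\le1/(3n\Delta(nU))$. Then Player 1 wins $G$ if and only if he wins the energy parity game with weights $w+\epsilon\kappa\mathbf 1$.*

*Proof.* Suppose that Player 1 wins $G$. Against any strategy of Player 2, he obtains a play that satisfies the parity condition and keeps $\mathsf{EL}+\epsilon T\mathbf 1$ bounded from below. No strategy of Player 2 therefore wins the energy parity game against every credit.

Conversely, suppose that Player 1 wins the energy parity game but not $G$. Play his strategy against the strategy $\lambda_2$ of Lemma 1. If the resulting play has finitely many ticks, it is winning in $G$, a contradiction.

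Otherwise, let $F$ be the set of edges that it uses infinitely often. Lemma 4 gives cycles in $F$ whose average weight is at least $-2\epsilon n>-1/\Delta(nU)$ in each coordinate. By Lemma 3, $F$ contains a nonnegative family. Lemma 2 then gives a winning play compatible with $\lambda_2$, again a contradiction. ∎

### 3.3 Short cycles suffice

Let $G$ be coercive. Put $\theta(D)=12mD\Delta(D)$ and define
$$D_0=1,\qquad D_{i+1}=4W\theta(D_i)\,N\bigl(4mW\theta(D_i)\bigr),\qquad H=3D_{m+1}.$$
An edge is *light* if its weight has norm at most $H$. There are finitely many light edges.

**Lemma 6.** *Every winning play uses light edges infinitely often. If it has finitely many ticks, all its weights are eventually zero. Otherwise, the light edges that it uses infinitely often contain a nonnegative family.*

*Proof.* The coordinates of any edge weight sum to at most $mW$. If its norm exceeds some $h\ge W$, they sum to less than $(m-1)W-h$.

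Since $H\ge2mW$, an edge that is not light decreases the sum of the coordinates of $\mathsf{EL}+T\mathbf 1$ by at least 1. This proves the first claim, and it follows that some state is visited infinitely often. If there are finitely many ticks, the weights are eventually nonpositive integer vectors whose sum is bounded. This proves the second claim. Assume from now on that there are infinitely many ticks.

*Step 1: length and weight of a cycle.* Consider a simple cycle of length $\ell$ and weight $z$, and let $h\ge2mW$. At most $N(h)$ of its edges have norm at most $h$. Therefore
$$\textstyle\sum_j z(j)\le mW\ell-h(\ell-N(h)).\tag{1}$$
The left side is at least $-m\|z\|$, and $h-mW\ge h/2$. Hence
$$\ell\le 2m\|z\|/h+2N(h).\tag{2}$$
With $N_0=N(2mW)$, this gives $\ell\le\|z\|/W+2N_0$. We draw two consequences.

- If $z\neq0$, then $\ell\le c\|z\|$, where $c=1+2N_0$.
- Every edge of the cycle has norm at most $\|z\|+W\ell\le2\|z\|+2WN_0$. Since $2WN_0\le D_1$, a simple cycle with $\|z\|\le D_{m+1}$ consists of light edges.

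*Step 2: at most $m+1$ cycles.* Choose $\epsilon>0$ with $2\epsilon c<1/\theta(D_{m+1})$. Choose a suffix of the play in which every light edge that occurs is one used infinitely often, and apply Lemma 4 to it.

If one of the resulting cycles has weight zero, it is light and forms a nonnegative family. Otherwise put $u_i=z_i/\|z_i\|$ and divide the inequality of Lemma 4 by $\sum_i\|z_i\|$. We get a convex combination with
$$\textstyle\sum_i\mu_iu_i\ge-2\epsilon c\,\mathbf 1>-\mathbf 1/\theta(D_{m+1}).\tag{3}$$
By Carathéodory's theorem, we may assume that it involves at most $m+1$ cycles.

*Step 3: a gap between their sizes.* One of the $m+2$ intervals $(D_a,D_{a+1}]$, for $0\le a\le m+1$, contains none of the norms $\|z_i\|$. Put $D=D_a$ and $\theta=\theta(D)$. Call a cycle *short* if $\|z_i\|\le D$, and *long* otherwise.

For a long cycle we have $\|z_i\|>D_{a+1}$. Inequality (2) with $h=4mW\theta$ then gives
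$$\frac{W\ell_i}{\|z_i\|}\le\frac{2mW}{h}+\frac{2WN(h)}{\|z_i\|}<\frac1{2\theta}+\frac1{2\theta}=\frac1\theta .$$
Since $z_i\le W\ell_i\mathbf 1$, every coordinate of $u_i$ is less than $1/\theta$. As $u_i$ has norm 1, one of its coordinates equals $-1$. Its coordinates therefore sum to at most $m/\theta-1\le-1/2$.

*Step 4: removing the long cycles.* Let $\mu$ be the total coefficient of the short cycles in (3). Summing the coordinates of (3) gives
$$m\mu-(1-\mu)/2>-m/\theta\ge-1/12,$$
so $\mu>1/(6m)$. The long cycles contribute at most $1/\theta$ to each coordinate of (3). Hence
$$\sum_{i\text{ short}}\frac{\mu_i}{\|z_i\|}\,z_i>-\frac2\theta\,\mathbf 1 .$$
The coefficients on the left sum to more than $1/(6mD)$. After normalizing, we obtain a convex combination of the weights of the short cycles that exceeds $-12mD/\theta=-1/\Delta(D)$ in every coordinate.

By Lemma 3, some of the short cycles form a nonnegative family. They consist of light edges by Step 1. These edges are used infinitely often, by the choice of the suffix. ∎

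### 3.4 Reduction to a finite game

Let $L$ be a finite set of states. Let $L^+$ consist of $L$, the successors of its states, and $s_0$. We call $L$ a *core* if it contains the source of every light edge. We define two games of dimension $m+1$.

**The game $G^L$.** It has the same graph and priorities as $G$. An edge with source in $L$ keeps its tick and its weight, extended by a zero. Every other edge has weight $(0,\dots,0,-1)$ and is not a tick. The new dimension thus forces Player 1 to be outside $L$ only rarely.

**The finite game $G^\sharp$.** Its set of states is $L^+$. The states of $L$ keep their actions and edges from $G^L$, which we call *ordinary*. In addition, every $s\in L^+$ has one action for each set $X\subseteq L^+\times\{0,\dots,d\}$ that is enforceable from $s$. For each $(t,p)\in X$, this action has an edge to $t$, called a *jump*. The jump has priority $p$ and weight $(0,\dots,0,-1)$, and it is not a tick. Every state has an action, because $\{(s,d)\}$ is enforceable from $s$.

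**Proposition 1.**

*(a) For every finite $L$, if Player 1 wins $G^\sharp$, then he wins $G$ and $G^L$.*

*(b) If $L$ is a core and Player 1 wins $G$ or $G^L$, then he wins $G^\sharp$.*

*Proof.* (a) Fix a finite enforcing tree for each pair $(s,X)$ that defines an action. Let $U$ bound the norm of the total weight, in $G$ and in $G^L$, of every path that starts at the root of one of these trees and stays in it.

Player 1 follows his winning strategy for $G^\sharp$. Whenever it chooses a set $X$, he plays the corresponding tree until the summary is in $X$. He interprets this summary as the jump chosen by Player 2.

The simulated play is winning, so it has infinitely many ordinary edges. The real play is therefore infinite. It has the same least recurrent priority, since jumps that stand for empty paths only contribute $d$.

Let $\mathsf{EL}^\sharp$ and $T^\sharp$ refer to the simulated play, and suppose that $\mathsf{EL}^\sharp+\epsilon T^\sharp\mathbf 1$ is bounded from below. By the last coordinate, the number $J$ of jumps is at most $\epsilon T^\sharp+O(1)$. In each of its coordinates, the real energy level is at least the simulated one minus $U(J+1)$. The real play also has at least $T^\sharp$ ticks. Thus, in both $G$ and $G^L$,
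$$\mathsf{EL}+(U+1)\epsilon\,T\mathbf 1\ \text{ is bounded from below.}\tag{4}$$
This holds for every $\epsilon>0$, so the real play is winning.

(b) Let $\lambda_1$ be a winning strategy in $G$ or in $G^L$. Every play compatible with $\lambda_1$ visits $L$ infinitely often. In $G$ this follows from Lemma 6, and in $G^L$ from the last coordinate.

Suppose that Player 1 does not win $G^\sharp$, and let $\lambda_2$ be the memoryless strategy of Lemma 1. We build together a play $\rho$ compatible with $\lambda_1$ and a play $\rho^\sharp$ compatible with $\lambda_2$.

- In a state of $L$, both plays take the action chosen by $\lambda_1$ and the edge chosen by $\lambda_2$.
- In a state of $L^+\setminus L$, consider all continuations of $\rho$ that are compatible with $\lambda_1$, stopped at their first visit to $L$. The set $X$ of their summaries is enforceable. The play $\rho^\sharp$ takes the action $X$ and the jump chosen by $\lambda_2$. The play $\rho$ takes a continuation with that summary.

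The two plays have the same least recurrent priority, which is even. Every edge of $\rho$ with source in $L$ appears as an ordinary edge of $\rho^\sharp$.

If $\lambda_1$ wins $G^L$, then $\rho^\sharp$ is obtained from $\rho$ by contracting blocks of edges of weight $(0,\dots,0,-1)$ into single edges of that weight. So $\rho^\sharp$ is winning, a contradiction.

If $\lambda_1$ wins $G$, we apply Lemma 6 to $\rho$. If $\rho$ has finitely many ticks, its edges eventually have weight zero, so they are light. Then $\rho^\sharp$ eventually uses only ordinary edges of weight zero, and it is winning, a contradiction.

Otherwise, let $F$ be the set of edges that $\rho^\sharp$ uses infinitely often. It contains a nonnegative family of ordinary edges. It is also strongly connected, and its least priority is even. Since $\lambda_2$ is memoryless, Lemma 2 gives a winning play compatible with $\lambda_2$. This is the final contradiction. ∎

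*Proof of Theorem 1.* Compute $H$, and let $L$ be the set of sources of the light edges. The enforceability questions for $s\in L^+$ and $X\subseteq L^+\times\{0,\dots,d\}$ determine $G^\sharp$. By Proposition 1, Player 1 wins $G$ if and only if he wins $G^\sharp$. This is decidable by Lemma 5.

If he wins, find the enforcing trees by exhaustive search. Apply Lemma 5 to $G^\sharp$ with a parameter at most $\epsilon/(U+1)$. It yields a finite-memory strategy, which the construction of Proposition 1(a) turns into a finite-memory strategy in $G$. This strategy stays within $L^+$ and the trees, and (4) gives the required bound. ∎

## 4 Computational complexity of the $\mathsf{LTL_{RT}}$ realizability problem

We write Ackermann for the class of problems solvable in time $A(f(n))$, where $A$ is Ackermann's function and $f$ is primitive recursive [21].

**Theorem 2.** *The $\mathsf{LTL_{RT}}$ realizability problem is*

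1. *2ExpTime-complete under batch service;*
2. *Ackermann-complete under individual service, and primitive recursive for each fixed number of clients.*

*Under individual service it is already Ackermann-hard to distinguish $\nu_\phi=0$ from $\nu_\phi=\infty$, when the number of clients is part of the input.*

### 4.1 Reduction to a coercive game

Take a deterministic parity automaton for $\phi$ with set of states $Q$. The game $G_\phi$ has states $(q,b)\in Q\times\mathbb N^k$. Its actions are the sets $o\subseteq O$, and each action has one edge for every $i\subseteq I$.

With $\sigma=o\cup i$, this edge updates $q$ and $b$ according to $\sigma$. It has the priority of $q$ and the weight $w(\sigma)-Mb$, and it is a tick if $\sigma$ is one. The specification is realizable if and only if Player 1 wins $G_\phi$.

Let $W\ge1$ bound the norms $\|w(\sigma)\|$. Since $M$ has no zero column, $\|w(\sigma)-Mb\|\ge\|b\|-W$. So $G_\phi$ is effectively coercive, with
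$$N(h)=|Q|\,2^{|P|}(h+W+1)^k .$$

### 4.2 Batch service

**Proposition 2.** *Under batch service, realizability is in 2ExpTime.*

*Proof.* Let $n$ be the size of the input. The definition of $D_i$ gives
$$D_{i+1}\le 2^{2^{\mathrm{poly}(n)}}D_i^{(m+1)(k+1)}.$$
There are $m+1$ iterations, so $H\le2^{2^{\mathrm{poly}(n)}}$.

The set $L=\{(q,b):\|b\|\le H+W\}$ is a core. By Proposition 1, it is enough to solve $G_\phi^L$. In that game, the weights and ticks outside $L$ do not depend on $b$. Moreover, a backlog decreases only by being reset to zero. We can therefore identify all the values above $H+W$ in each coordinate.

The result is an equivalent finite game of doubly exponential size, with doubly exponential weights and exponentially many priorities. The parameter $\epsilon$ of Lemma 5 can be chosen with a doubly exponential inverse. The algorithm of [11] then runs in doubly exponential time. ∎

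### 4.3 Individual service

Reaching an exact backlog is not a monotone objective. We make it monotone by letting Player 1 pretend that there are more requests.

Let $G'_\phi$ be $G_\phi$ with $k$ additional *padding* actions in each state. The $j$-th has a single edge, from $(q,b)$ to $(q,b+e_j)$. This edge has priority $d$ and weight $-(\|b\|+1)\mathbf 1$, and it is not a tick. The game $G'_\phi$ is still effectively coercive.

**Lemma 7.** *Under either discipline, Player 1 wins $G'_\phi$ if and only if he wins $G_\phi$. Enforceability in $G'_\phi$ is decidable in Ackermannian time, and in primitive recursive time for fixed $k$.*

*Proof.* Player 1 is never forced to pad, which gives one direction. Conversely, he can follow a winning strategy for $G'_\phi$ while only pretending to pad. A winning play has infinitely many other edges, so the real play is infinite. By monotonicity, the real backlog is at most the pretended one. The real play therefore has the same least recurrent priority, the same ticks, and energy levels that are at least as high.

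For enforceability, consider positions $(q,b,p)$, where $p$ is the least priority seen so far. Padding changes neither $q$ nor $p$. Thus $X$ is enforceable if and only if Player 1 can force a visit to the downward closure of $X$ in the component $b$.

The *rank* of a position is the least number of rounds within which he can force such a visit. By induction and monotonicity, the rank is nondecreasing in $b$ for fixed $q$ and $p$. From a position of finite rank $r$, there is a path through positions of ranks $r,r-1,\dots,0$. On this path, no position $(q,b,p)$ is followed later by a position $(q,b',p)$ with $b\le b'$. Also, $\|b\|$ grows by at most a constant of the input per round.

By the length function theorem for Dickson's lemma [13], the length of such a sequence is bounded by an Ackermannian function of $k$, $|Q|(d+1)$, the initial norm and the growth per round. The bound is primitive recursive for fixed $k$. It suffices to explore the game tree to that depth. ∎

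**Proposition 3.** *Under individual service, it is Ackermann-hard to distinguish $\nu_\phi=0$ from $\nu_\phi=\infty$.*

*Proof.* Consider a nondeterministic counter machine with instructions $\mathsf{inc}_j$, $\mathsf{dec}_j$ and $\mathsf{zero}_j$. In a *lenient* run, zero tests must be correct, but decrementing zero is allowed and leaves zero.

It is Ackermann-hard to decide whether a lenient run leads from $(v_0,0)$ to $(v_f,0)$. Indeed, this question is Ackermann-hard for lossy machines, whose counters may decrease spontaneously [22, 24]. Reversing such a machine gives one whose counters may increase spontaneously. The lenient run with the same instructions stays below any run with increases, and it is itself a run with increases. We may assume that $v_f\ne v_0$ and that no instruction leaves $v_f$.

We use one client per counter. The inputs are a request $r_j$ for each client and a signal $\mathsf{challenge}$. The outputs include two grants $g_j,g'_j$ for each client, one signal per instruction, and a *mode*. The formula imposes the following protocol, which starts in simulation mode.

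- **Simulation.** At each step the server announces one instruction, following a path from $v_0$. It raises $g_j$ if the instruction is $\mathsf{dec}_j$, and no other grant. The clients are expected to raise $r_j$ if the instruction is $\mathsf{inc}_j$, and no other request.
- **Test $j$.** This mode is entered if $\mathsf{challenge}$ is raised during an instruction $\mathsf{zero}_j$. The server may not grant client $j$, and no request is expected.
- **Final.** This mode is entered when $v_f$ is reached without a challenge. The server may not grant anyone, and no request is expected.
- **Released.** This mode is entered, from any other mode and with priority, as soon as the requests differ from those expected. It is permanent and leaves the grants unconstrained.

There are no other changes of mode, and the simulation mode must eventually be left. Apart from this eventuality, the rules relate consecutive letters. So $\phi$ has polynomial size. While the clients comply during the simulation, the backlog follows the lenient semantics.

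Suppose that a lenient run reaches $(v_f,0)$. The server follows it. In test $j$, the backlog of client $j$ is zero, and the server empties the other queues. In final mode all the queues are empty. Once released, it raises all the grants. The backlog then reaches zero and stays there, since each client makes at most one request per step. The total waiting time is finite on every outcome, so $\nu_\phi=0$.

Conversely, suppose that a strategy realizes $\phi$ with finite $\mathsf{MRT}$ on every outcome. Let the clients comply and never challenge. The server then follows a path to $v_f$. If it announced $\mathsf{zero}_j$ with a positive backlog for client $j$, the clients could challenge and make no further request. One request would never be served, giving $\mathsf{MRT}=\infty$. For the same reason, the backlog at $v_f$ is zero. The path is therefore a lenient run to $(v_f,0)$. ∎

*Proof of Theorem 2.* Under batch service, the upper bound is Proposition 2. The lower bound is that of LTL realizability, obtained with no requests and zero weights.

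Under individual service, apply Theorem 1 to $G'_\phi$. The number and size of the enforceability questions, and the time needed to solve $G^\sharp$, are primitive recursive in the input. Lemma 7 then gives the upper bounds, and Proposition 3 gives the lower bound. ∎

## 5 Optimal values and finite-memory strategies

**Theorem 3.** *The following statements hold under either discipline.*

1. *If a specification is realizable then, for every rational $\epsilon>0$, one can construct a Moore machine whose outcomes satisfy $\phi$ and keep $\mathsf{EL}+\epsilon T\mathbf 1$ bounded from below.*
2. *If $\nu_\phi$ is finite, it is rational and some strategy attains it. It is computed by an algorithm that terminates exactly when it is finite.*

*Proof.* For the first statement, apply Theorem 1 to $G'_\phi$. Then remove the padding as in Lemma 7, which preserves finite memory.

For the second, use Theorem 2 to search for a realizable integer threshold $\Theta$. For each rational $\nu\in[0,\Theta]$, let $G_\nu$ be the game $G_\phi$ for the objective $\mathsf{MRT}\le\nu$. These games share the same graph.

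A simple cycle with a tick has weight $\nu R-C$, with integers $R\ge1$ and $C\ge0$. If this weight is nonnegative for some $\nu\le\Theta$, it is nonnegative in $G_\Theta$. Inequality (1) in $G_\Theta$, with $h=2W$, then bounds the length of the cycle by $2N(2W)$. So $R\le K$, for a computable $K$ that does not depend on $\nu$.

Let $\nu\le\Theta$ be realizable, and let $\nu'$ be the largest fraction at most $\nu$ with denominator at most $K$. Let $L$ be a core of $G_\nu$. Repeat the proof of Proposition 1(b), with $\lambda_1$ winning in $G_\nu$ and with $\lambda_2$ winning for Player 2 in $G^\sharp_{\nu'}$, both games $G_\nu$ and $G_{\nu'}$ being taken with this set $L$.

The weights of edges without a tick do not depend on the threshold, so the case of finitely many ticks is unchanged. In the other case, since the dimension is one, the nonnegative family contains a cycle with $C/R\le\nu$. Then $C/R\le\nu'$, and this cycle is nonnegative for $\nu'$ as well. We reach the same contradiction.

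By Proposition 1(a), $\nu'$ is realizable. So $\nu_\phi$ is the least realizable fraction in $[0,\Theta]$ with denominator at most $K$. Theorem 2 lets us find it. ∎

Neither statement can be strengthened to a full decision procedure.

**Theorem 4.** *Under individual service, the following problems are undecidable:*

1. *whether $\nu_\phi$ is finite, for three clients;*
2. *$\mathsf{LTL_{RT}}$ realizability by a finite-memory strategy, for two clients and two dimensions, with every letter a tick.*

*Proof.* Take a deterministic two-counter machine, started in $v_0$ with zero counters. We may assume that it begins with an increment and never returns to $v_0$. We may also assume that it empties its counters before halting, and enters its final state only through two successive tests $\mathsf{zero}_1$ and $\mathsf{zero}_2$. Merge the final state with $v_0$, and call a passage through the machine from $v_0$ back to $v_0$ a *lap*.

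We use the protocol of Proposition 3 without the final mode. Its eventuality is replaced by the requirement that either the simulation mode is left or infinitely many laps are completed.

Given a winning strategy, let $u$ be the outcome in which the clients comply and never challenge. In both reductions below, a challenge after a false zero test leaves a request pending forever with no further request, which violates the objective. All zero tests on $u$ are therefore correct, and every lap starts with $b(1)=b(2)=0$. If only finitely many grants are lost on $u$, some lap is an exact run, and the machine halts.

*First problem.* Add a third client as a budget. Before the first lap, the server may repeat $\mathsf{inc}_3$ any finite number of times. During the laps, $\mathsf{inc}_1$ and $\mathsf{inc}_2$ also require the grant $g_3$, while $\mathsf{dec}_1$ and $\mathsf{dec}_2$ also expect the request $r_3$.

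Every step of a lap now has as many requests as grants. So $|b|$ never decreases on $u$, and it increases with each lost grant. If infinitely many grants are lost, then $C(n)/n\to\infty$ while $R(n)\le n$, so $\mathsf{MRT}=\infty$. Hence $\nu_\phi<\infty$ implies that the machine halts.

Conversely, suppose that the machine halts. The server loads the budget with the largest sum of the counters in the halting run, and repeats this run forever. Then $|b|$ is constant and every lap contains a request, so $\mathsf{MRT}$ is finite on $u$. After a challenge or a deviation, the server acts as in Proposition 3 and achieves $\mathsf{MRT}=0$.

*Second problem.* Keep two clients. Add an *idle* loop at $v_0$, which does not count as a lap, in which $r_1$ is expected and $g_1$ is raised. The weight of step $t$ is
$$\bigl(\,|\mathsf{arr}(\sigma_t)|-|b_t|,\ \ |\mathsf{arr}(\sigma_t)|-|\mathsf{srv}(\sigma_t)|\,\bigr).$$
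The first dimension allows one step of waiting per request. The second penalizes unsolicited grants, in the manner of [3].

Suppose that the machine halts. The server alternates its halting run with a fixed number of idle steps. A lap has weight zero in the second dimension, and an idle step has weight $(1,0)$. Enough idle steps therefore make the period nonnegative.

After a challenge or a deviation, the server gives $\min(b(j),2)$ grants to each client $j$ at each step. No further grant is lost, so the second coordinate of $\mathsf{EL}$ is bounded from below. Eventually $b_{t+1}=\mathsf{arr}(\sigma_t)$ at every step, so the first coordinate telescopes and is bounded too. The backlog is bounded, so this winning strategy has finite memory.

Conversely, for a winning finite-memory strategy, the outcome $u$ is ultimately periodic. Over one period, no client has more requests than grants. Otherwise its backlog would grow linearly, violating the first dimension. By the second dimension, each client then has exactly as many requests as grants per period.

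The partial sums of $\mathsf{arr}-\mathsf{srv}$ along $u$ are therefore bounded. So is the backlog, since each $b_n(j)$ is a difference of two such sums. The number of lost grants is the backlog minus the current partial sum, and it is bounded as well. Hence the machine halts. ∎

## 6 Extension to pushdown and average-energy games

Theorem 1 does not depend on queues or on monotonicity. We give two further applications.

**Pushdown games.** Consider a game on the configuration graph of a pushdown system whose rules carry priorities and weights in $\mathbb Z^m$.

**Corollary 1.** *Given a rational $\nu$, it is decidable whether Player 1 can ensure at once the parity condition, a nonnegative lim-inf mean-payoff in every dimension, and a lim-sup mean stack height of at most $\nu$.*

*Proof.* Make every edge a tick, and add a dimension whose weight is $\nu$ minus the stack height. There are finitely many configurations of each height, so the game is effectively coercive. Enforceability is a pushdown reachability game with a finite target. Such games are decidable, even for regular targets [6]. Apply Theorem 1. ∎

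**Average-energy games.** A *lower-bounded average-energy game* [5] is played on a finite turn-based graph with one integer weight per edge, written in binary. Player 1 must keep the accumulated weight nonnegative. He must also keep the lim-sup mean of the accumulated weight at most a given rational $\nu\geq 0$. Deciding the winner is ExpSpace-hard and in 2ExpTime [5].

**Corollary 2.** *Deciding the winner of a lower-bounded average-energy game is ExpSpace-complete.*

*Proof.* As in [5], use states $(v,c)$, where $c\in\mathbb N$ is the accumulated weight. An edge that leads to level $c'$ has weight $\nu-c'$. A move that would make the level negative leads to a sink. The edges into the sink and its loop have weight $-1$. All edges are ticks, and all have priority $0$.

For an input of size $n$, this game is coercive with $m=1$ and $N(h)\le2^{\mathrm{poly}(n)}(h+1)$. Hence $H$ is singly exponential. Let $L$ be the set of sources of the light edges. Then $L^+$ has exponentially many states, with exponentially bounded levels.

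We claim that Player 1 wins $G^\sharp$ if and only if he has a memoryless strategy under which every reachable simple cycle is free of jumps and has nonnegative weight. Such a strategy keeps $\mathsf{EL}$ bounded from below, so it is winning.

Conversely, merge the two dimensions by giving each jump the weight $-(W|L^+|+1)$. A winning strategy for $G^\sharp$ achieves a nonnegative mean-payoff in this finite one-dimensional game. So does some memoryless strategy [12]. Under it, every reachable simple cycle is nonnegative, and hence contains no jump. This proves the claim.

A memoryless strategy assigns an ordinary action or a subset of $L^+$ to each state of $L^+$. We can enumerate these assignments and check the condition on cycles in exponential space.

It remains to check that each chosen subset is enforceable. Expand the binary updates into unit updates, and let Player 1 claim that a target has been reached, the claim being verified by counting down to zero. This gives a one-counter reachability game with exponentially many control states. One-counter games with unit updates are solvable in polynomial space [23]. The whole procedure therefore runs in exponential space, and it is correct by Proposition 1. ∎
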